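# How Much Hindsight Does the Coase Theorem Need? Optimal Rates for Single-Arm Offers under External Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Coase theorem of Scheid et al. (2024a), the victim of an externality offers, at each round, a payment for one action of a learning polluter. Their $T^{3/4}$ rate assumes that the polluter nearly best-responds on every window of rounds with frozen prices. We determine what remains when he is only rational in hindsight, meaning that his external regret over $T$ rounds is at most a known $R\in[\sqrt T,T]$. With $K\ge3$ arms and rewards in $[0,1]$, the minimax welfare regret is $T(R/T)^{1/K}$ and the victim's minimax regret is $T(R/T)^{1/(K+1)}$, up to a factor $O(K^2)$. We also find the trade-off between the two, and show that $O(\log T)$ arms can force linear welfare regret. For a firm with a concave Lipschitz profit and a continuum of output levels, both minimax regrets are $T\exp(-\Theta(\sqrt{\log(T/R)}))$. Bargaining then restores efficiency, but at no polynomial rate. The lower bounds are worst-case over the polluter's policy, and hold even if he has small swap regret.

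## 1 Introduction

An externality arises when one party's decision changes another's payoff and no price accounts for it. Pigou (1920) proposed to price every level of the harmful activity. Coase (1960) argued that it is enough to assign property rights and let the parties strike a deal.

**Example 1.** Firm 1 (upstream) produces $q\in[0,1]$ and earns $\pi_1(q)=pq-c_1(q)$, where $c_1$ is convex. This costs firm 2 (downstream) $\alpha q$. A Coasean offer $(\tilde q,\tau)$ is a promise by firm 2 to pay $\tau$ if firm 1 produces $\tilde q$.

Scheid et al. (2024a), from whom we take this example, study repeated offers of this kind between two bandit learners. Against an upstream player with square-root regret, their algorithm `BELGIC` has welfare regret and downstream regret $\tilde O(T^{3/4})$, with polynomial dependence on the number of arms.

Their assumption **H2** goes beyond the usual meaning of rationality in hindsight in two ways. It compares the upstream player with the best response to each offer, and it restarts the comparison on every window. External regret compares him with the best fixed arm over the whole game.

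> *How fast can bargaining restore efficiency if the owner of the right only has small external regret?*

Our contributions concern single-arm offers and an external regret bound $R$. The lower bounds hold for $1\le R\le T$. The upper bounds assume that $R\ge\sqrt T$ is known.

- With $K\ge3$ arms, per-round welfare regret $w$ and per-round downstream regret $d\in[w,1]$ can be guaranteed together if and only if $w^Kd\gtrsim R/T$, up to constants depending on $K$. For $R=\sqrt T$, the exponent $3/4$ becomes $1-\frac1{2K}$ for welfare and $1-\frac1{2K+2}$ for the downstream player.
- With $2\log_2(T/R)+3$ arms or more, the worst-case welfare regret is linear, as it is without property rights.
- In Example 1 with Lipschitz profits, the optimal worst-case rate is $T\exp(-\Theta(\sqrt{\log(T/R)}))$, even though $\alpha$ is known.

## 2 Setup and Inefficiency of Hindsight Rationality

### 2.1 Online property game

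We use the protocol of Scheid et al. (2024a), with arms $\mathcal A=\{0,\dots,K-1\}$ and horizon $T$. At round $t$, the downstream player (she) chooses an offer $(\tilde a_t,\tau(t))\in\mathcal A\times\mathbb R_+$ and an arm $B_t$. The upstream player (he) sees the offer, chooses $A_t$, and is paid $\tau(t)$ if $A_t=\tilde a_t$.

Their rewards lie in $[0,1]$ and are drawn afresh from fixed distributions with means $v^{\rm up}(A_t)$ and $v^{\rm down}(A_t,B_t)$. Each player sees their own reward, and she also sees $A_t$.

**Players' regrets.** Define the optimal transfer for arm $a$ and the upstream surplus from playing it:
$$\tau^\star_a=\max_{a'}v^{\rm up}(a')-v^{\rm up}(a),\qquad g_t(a)=\mathbf 1\{a=\tilde a_t\}\tau(t)-\tau^\star_a .$$
The *premium* of an offer is $g_t(\tilde a_t)$. The welfare lost at round $t$ is
$$\Delta_t=\max_{a,b}\{v^{\rm up}(a)+v^{\rm down}(a,b)\}-v^{\rm up}(A_t)-v^{\rm down}(A_t,B_t)\in[0,2].$$
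The downstream benchmark is $\max_{a,b}\{v^{\rm down}(a,b)-\tau^\star_a\}$ per round. The welfare regret and the downstream regret are therefore
$$\mathfrak R^{\rm sw}=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \mathfrak R^{\rm down}=\mathbb E\sum_{t=1}^T\big(\Delta_t+g_t(A_t)\big).$$
The upstream player's external regret against arm $a$, transfers included, is
$$\rho_t(a)=\sum_{s\le t}\big(g_s(a)-g_s(A_s)\big).$$

**Assumption H($R$).** For every downstream policy, $\max_a\rho_T(a)\le R$ with probability at least $1-1/T$.

An *environment* is a bandit instance together with an upstream policy. Let $\mathsf E_K(R)$ be the set of environments satisfying H($R$). Downstream policies may be randomized and may depend on $T$, $K$ and $R$.

Assumptions H($R$) and H2 are not formally comparable, because H2 only covers windows in which each arm's price is frozen. However, the regret in H2 has the maximum inside the sum, so it dominates external regret on the same rounds. Our lower bounds do not apply under H2. They measure how much of the $T^{3/4}$ rate is due to that assumption.

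### 2.2 Inefficiency with property rights

**Theorem 1.** *Let $K\ge3$, $1\le R\le T$ and $w,d>0$. Suppose that a downstream policy has $\mathfrak R^{\rm sw}\le wT$ on all of $\mathsf E_K(R)$. Then:*

1. *$(256K^2w)^K\ge R/T$.*
2. *If it also has $\mathfrak R^{\rm down}\le dT$ on all of $\mathsf E_K(R)$, then $(256K^2)^{K+1}\min\{w,d\}^K\,d\ge R/T$.*
3. *If $K\ge2\log_2(T/R)+3$, then $w\ge1/128$.*

*This remains true if rewards are deterministic, $v^{\rm down}$ is known, and the upstream swap regret $\max_{\phi:\mathcal A\to\mathcal A}\sum_{s\le t}(g_s(\phi(A_s))-g_s(A_s))$ is surely at most $R$ at every time $t$.*

**Why delays compound.** While the players haggle over one arm, every other costly arm goes unpaid and looks worse in hindsight. After $N$ such rounds, the upstream player has regret of order $-N$ against these arms. He can then refuse a premium $\varepsilon$ on one of them for about $N/\varepsilon$ rounds.

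Inspecting $K-1$ alternatives to his favorite arm therefore takes about $R/\varepsilon^{K-1}$ rounds. When the downstream player returns to the best arm she found, he can hold out once more, which produces the factor $d$.

The upstream policies in the proof use their own means. For fixed $K$, this is inessential.

**Proposition 1.** *Let $T\ge2K$ and $R_0=12\sqrt{KT\log T}$. For each family of hard environments in the proof of Theorem 1, there is a single upstream algorithm, which is not given the means, with two properties.*

1. *It satisfies H($R+R_0$) on every instance.*
2. *For every downstream policy $\Pi$ there is a policy $\Pi'$ such that, on each instance of the family, each regret of $\Pi'$ against the original upstream policy is at most $R_0$ plus that of $\Pi$ against the algorithm.*

## 3 Optimal Bargaining with a Hindsight-Rational Player

### 3.1 Downstream player's procedure

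Assumption H($R$) does control windows, with an allowance that grows with the time already spent.

**Lemma 1.** *Assume H($R$). For any downstream policy, the event $\mathcal E=\{\rho_t(a)\le R\text{ for all }t,a\}$ has probability at least $1-1/T$. If transfers never exceed $2$, then on $\mathcal E$, for all $a$ and $s\le t$,*
$$\rho_t(a)-\rho_s(a)\le L_s:=R+3s. \tag{1}$$

Estimating one transfer to precision $\varepsilon$ multiplies $L_s$ by about $1/\varepsilon$. To match Theorem 1, we can afford this only $K-1$ times. We must therefore skip the upstream player's favorite arm without knowing which one it is.

The subroutine `Probe` of Appendix A does so by examining two arms. Either it estimates both transfers, or it estimates one and certifies that this arm is not a favorite.

**Algorithm 1:** `HAGGLE`$(\varepsilon,\delta)$

1. *Prices.* While two arms $a,a'$ lack an estimate $\hat\tau$, run `Probe`$(a,a')$. Suppose that one arm $a$ is left. If some call returned two estimates, run `Probe`$(a)$. Otherwise set $\hat\tau_a=0$.
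2. *Rewards.* For each $a$ in turn, offer $(a,2)$. Cycle through the arms $b$, advancing whenever $A_t=a$, until each pair $(a,b)$ has $M=\lceil K^2/\varepsilon^2\rceil$ samples. Let $\hat v(a,b)$ be their mean.
3. *Commitment.* Let $(\hat a,\hat b)$ maximize $\hat v(a,b)-\hat\tau_a$. Until round $T$, offer $(\hat a,\hat\tau_{\hat a}+\varepsilon+\delta)$ and play $\hat b$.

**Theorem 2.** *Let $K\ge3$, $\sqrt T\le R\le T$ and $0<w\le d\le1$ with $w^Kd\ge10^{4K}R/T$. On all of $\mathsf E_K(R)$, `HAGGLE`$(w/7,d/7)$ has $\mathfrak R^{\rm sw}\le wT$ and $\mathfrak R^{\rm down}\le dT$.*

**Corollary 1.** *Let $K\ge3$ and $\sqrt T\le R\le T$. The minimax regrets over $\mathsf E_K(R)$ satisfy*
$$\frac{\mathfrak R^{\rm sw}_\star}{T(R/T)^{1/K}},\quad \frac{\mathfrak R^{\rm down}_\star}{T(R/T)^{1/(K+1)}}\ \in\ \Big[\frac1{256K^2},\ 2\cdot10^4\Big].$$

**Private and social interests.** With three arms and $R=\sqrt T$, these rates are already $T^{5/6}$ and $T^{7/8}$. They cannot be attained together. For fixed $K$, Theorem 1 shows that any policy with the optimal welfare rate has *linear* worst-case downstream regret.

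### 3.2 The two firms

**Example 1 (continued).** Take $\mathcal A=[0,1]$, $v^{\rm up}=\pi_1$ and $v^{\rm down}(q)=-\alpha q$, with $\alpha=3/4$ known to firm 2. We omit firm 2's own production, which enters its profit additively. Let $\mathsf E_{\rm cvx}(R)$ contain the environments in which $\pi_1$ is concave and $1$-Lipschitz and H($R$) holds. Firm 1 may know its own cost.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $\sqrt T\le R\le T$, both minimax regrets over $\mathsf E_{\rm cvx}(R)$ lie between*
$$cT\exp\big(-C\sqrt{\log(T/R)}\big)\quad\text{and}\quad CT\exp\big(-c\sqrt{\log(T/R)}\big).$$
*The lower bound holds for all $1\le R\le T$, with swap regret at most $R$, with $p=1$, and with smooth increasing costs satisfying $c_1(0)=0$ and $1/2\le c_1''\le3/2$.*

**Comparison with Pigou.** Suppose that firm 2 could instead pay $\alpha(1-q)$ for every output $q$. Firm 1's payoff would equal welfare up to a constant, so its external regret would be exactly $\sum_t\Delta_t$. For $R=\sqrt T$, the same standard of rationality thus gives welfare regret $O(\sqrt T)$ under a Pigouvian subsidy, and $T^{1-o(1)}$ in the worst case under Coasean offers.

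## 4 Related work

Principal-agent bandit games were studied by Dogan et al. (2023) and Scheid et al. (2024b). Scheid et al. (2025) extend the online Coase theorem to trees, again with an assumption on windows. Liu and Ratliff (2025) point out that H2 is restrictive, and analyze greedy and exploratory agents. When utilities are known, Lin and Chen (2024) show that a principal facing a contextual no-regret agent loses order $\sqrt{RT}$.

The closest work is that of B. H. Zhang et al. (2025). They identify accumulated negative regret as an obstacle to learning an agent's utilities. They overcome it in polynomially many rounds by paying for all actions at once, and by using signals when there are several agents. Our price update is a one-dimensional version of their projected gradient method (Zinkevich, 2003), and Lemma 1 adapts their Proposition B.1. Their lower bounds are polynomial in the size of the game. Theorem 1 shows that with single-arm offers the obstacle forces an exponential horizon.

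Brown et al. (2023) simulate best-response queries against a no-regret learner at a cost exponential in the number of queries, and our upper bounds share this idea of ever longer phases. They also give a bimatrix game in which learning takes exponential time against a mean-based learner, but polynomial time against a no-swap-regret learner. Y. Zhang et al. (2025) prove an impossibility result for steering no-regret learners in unknown bimatrix games. Neither of these lower bounds concerns transfers. Ours allow unbounded transfers, hold under swap regret, and come with matching rates.

Proposition 1 uses the device of a script with a no-regret fallback, as in Brown et al. (2023). The nested perturbations behind Theorem 3 follow the resisting oracles of Nemirovski and Yudin (1983).

## 5 Conclusion

For a fixed number of arms, external regret is enough for the online Coase theorem. It is not enough for a polynomial rate whose exponent is independent of that number, nor for any polynomial rate in the two-firm example. These are worst-case statements, and particular learners such as `UCB` allow faster bargaining. We leave open the optimal rates for offers that cover several arms, but not all of them.

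## A Algorithmic Subroutine for the Price Search

Consider a call that starts after round $s$. Set $L=L_s$ and $n=\lceil41L/\varepsilon\rceil$. Each arm $a$ of the call has a price $x_a$, initially $0$. To *query* $a$, offer $(a,x_a)$, play any $B_t$, and replace $x_a$ by the projection onto $[0,1]$ of
$$x_a-T^{-1/2}\big(\mathbf 1\{A_t=a\}-1/4\big).$$
Let $n_a$ count the queries of $a$ in this call, and let $P_a$ be the sum of the prices offered in them.

**Algorithm 2:** `Probe`$(a,a')$

1. Query $a$, then $a'$. Repeat until $\max\{P_a,P_{a'}\}>6L$ or $n_a=n$.
2. If $\max\{P_a,P_{a'}\}\le6L$, return $\hat\tau_a=\hat\tau_{a'}=0$.
3. Otherwise, name the arms so that $P_a\ge P_{a'}$. Query $a$ until $n_a=n$, and return only $\hat\tau_a=P_a/n$.

The one-arm version `Probe`$(a)$ makes $n$ queries of $a$ and returns $P_a/n$.

**Lemma 2.** *Let $R\ge\sqrt T$ and $\varepsilon\le1$, and suppose that transfers never exceed $2$. A call multiplies the allowance $L_s$ by at most $253/\varepsilon$. On $\mathcal E$, every returned estimate satisfies $|\hat\tau_a-\tau^\star_a|\le\varepsilon$, and an arm returned in step 3 has $\tau^\star_a>0$.*

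*Proof.* A call lasts at most $2n\le84L/\varepsilon$ rounds, which gives the first claim.

Fix any moment of the call. Let $D_a=P_a-n_a\tau^\star_a$, and let $S$ be the sum of $g_t(A_t)$ since the call began. Write $\gamma_t=\mathbf 1\{A_t=a\}-1/4$. A query of $a$ increases $(x_a-\tau^\star_a)^2$ by at most $1/T-2T^{-1/2}\gamma_t(\tau(t)-\tau^\star_a)$. Summing over the queries of $a$ gives
$$\sum\gamma_t(\tau(t)-\tau^\star_a)\le\sqrt T\le L .$$
Hence the accepted queries of $a$ contribute at most $D_a/4+L$ to $S$, and likewise for $a'$. Rounds with $A_t\ne\tilde a_t$ contribute at most $0$. Thus
$$S\le(D_a+D_{a'})/4+2L.$$

Apply (1) first to a favorite arm, for which $g_t\ge0$, and then to $a$. This gives $S\ge-L$ and $D_a-n_{a'}\tau^\star_a\le L+S$. Consequently,
$$D_a+D_{a'}\ge-12L,\qquad D_a-n_{a'}\tau^\star_a\le3L+\tfrac14(D_a+D_{a'}), \tag{2}$$
and the same holds with $a,a'$ exchanged.

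At the end of step 1, we have $n_a=n_{a'}$ and $P_a,P_{a'}\le7L$. The first inequality in (2) then yields
$$n_{a'}(\tau^\star_a+\tau^\star_{a'})\le26L. \tag{3}$$
If the call stops in step 2, then $n_{a'}=n$, so both optimal transfers are at most $\varepsilon$.

Suppose that it enters step 3. If $\tau^\star_a=0$, then at that moment $D_a=P_a\ge D_{a'}$. By (2), $P_a\le3L+P_a/2$, which contradicts $P_a>6L$. Hence $\tau^\star_a>0$.

During step 3, $n_{a'}$ and $D_{a'}\le7L$ do not change. At its end, (2) and (3) give $D_a\ge-19L$ and $\frac34D_a\le(3+26+\frac74)L$. So $|D_a|\le41L\le n\varepsilon$.

For `Probe`$(a)$, (2) holds with $n_{a'}=D_{a'}=0$ and gives $|D_a|\le12L$. ∎

## B Proofs and Technical Results

### B.1 Upper bound for finitely many arms

*Proof of Lemma 1.* Modify the downstream policy as follows: as soon as some $\rho_t(a)$ exceeds $R$, offer $(a,1)$ forever. For the fixed environment, this is a valid policy. Under that offer $a$ is a best response, so $\rho(a)$ cannot decrease. Applying H($R$) to the modified policy gives $\mathbb P(\mathcal E)\ge1-1/T$.

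If transfers are at most $2$, then $g_t\in[-1,2]$. Hence $\rho_s(a)\ge-3s$, and (1) follows. ∎

**Lemma 3.** *Assume H($R$) with $R\ge1$, and let transfers be at most $2$. Suppose that on $\mathcal E$ the policy commits, after a round $s$ with $L_s\le\bar L$, to a fixed offer with premium at least $\delta\in(0,1]$. Call a round good if $\mathcal E$ holds, $t>s$ and $A_t=\tilde a_t$. The other rounds contribute at most $8\bar L/\delta$ to either regret.*

*Proof.* Every round costs at most $4$. So the complement of $\mathcal E$ contributes at most $4$, and on $\mathcal E$ the first $s$ rounds contribute at most $4\bar L/3$.

Each later round with $A_t\neq\tilde a_t$ costs at most $2$ and raises $\rho(\tilde a_t)$ by at least $\delta$. By (1), there are at most $\bar L/\delta$ such rounds. ∎

*Proof of Theorem 2.* Let $\varepsilon=w/7$ and $\delta=d/7$, and work on $\mathcal E$.

The first phase makes at most $K-1$ calls, because the one-arm call occurs only if an earlier call settled two arms. If no call settled two arms, Lemma 2 shows that $K-1$ arms have positive optimal transfer, so the last one has $\tau^\star_a=0$. All estimates are therefore $\varepsilon$-accurate, and the allowance after this phase is at most $R(253/\varepsilon)^{K-1}$.

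In the second phase, each rejection of $(a,2)$ raises $\rho(a)$ by at least $1$. If arm $a$ starts with allowance $L$, it takes at most $L+KM$ rounds. Each arm thus multiplies $L+KM$ by at most $4$. Since $K\ge3$, we have $KM\le2K^3/\varepsilon^2\le R(253/\varepsilon)^{K-1}$. Throughout the first two phases, the allowance is therefore at most
$$\bar L=8R(1012/\varepsilon)^{K-1}\le\varepsilon\delta T/8 .$$
The inequality uses the hypothesis and $64\cdot7^{K+1}\cdot1012^{K-1}\le10^{4K}$. In particular, both phases end before round $T$.

The final premium lies in $[\delta,\delta+2\varepsilon]$. By Lemma 3, the rounds that are not good cost at most $\varepsilon T$.

Let $\xi=\max_{a,b}|\hat v(a,b)-v^{\rm down}(a,b)|$, where unfinished samples are completed by independent draws outside $\mathcal E$. Each estimate has variance at most $1/(4M)$, so $\mathbb E\xi\le K/(2\sqrt M)\le\varepsilon/2$. A good round has $\Delta_t\le2\varepsilon+2\xi$. Hence
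$$\mathfrak R^{\rm sw}\le4\varepsilon T\le wT,\qquad\mathfrak R^{\rm down}\le(6\varepsilon+\delta)T\le dT.\qquad∎$$

### B.2 Reluctant upstream players

Both lower bounds use the following construction, for an arbitrary action set and $R\ge1$. Fix an arm $o$ with $\tau^\star_o=0$, and a set $J$ of arms with $\tau^\star_a\ge1/8$.

An upstream policy is *reluctant* if, in every round, it either plays $o$ or accepts an offer with nonnegative premium. Every play of $o$ is called a *refusal*, even if the offer was on $o$. Let $N_t$ count refusals up to round $t$, and let $\bar\rho_t(a)$ be the part of $\rho_t(a)$ incurred in refusals.

All other rounds are exact best responses. The external and swap regrets are therefore at most $\max_a\bar\rho_t(a)$. Moreover, $g_t(A_t)\ge0$ in every round, so $\mathfrak R^{\rm down}\ge\mathfrak R^{\rm sw}$.

**The ledger.** A *ledger policy* maintains a slack $e_t\in(0,1/16]$ and nested sets $J=J_1\supseteq J_2\supseteq\cdots$ of *disputed* arms. It accepts an offer on $a\ne o$ exactly when the transfer reaches an asking price $\theta_t(a)$, and otherwise plays $o$. We require
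$$\theta_t(a)=\tau^\star_a\ \text{ for }a\notin J_t,\qquad \theta_t(a)\in[\tau^\star_a,\tau^\star_a+e_t]\ \text{ for }a\in J_t .$$
The ledger $\Phi_t:J\to\mathbb R$ starts at zero and changes only at refusals. At a refusal, the entry of the offered arm, if there is one, rises by $e_t$, and every other entry falls by $1/8$.

An arm $a\in J_t$ is *exposed* at round $t$ if $\Phi_t(a)\ge R/2$. We require that it then be absent from $J_{t+1}$.

**Lemma 4.** *A ledger policy is reluctant, and against any offers it has the following properties.*

1. *$\bar\rho_t(a)\le\Phi_t(a)$ for $a\in J$, and $\bar\rho_t(a)\le R$ for every $a$.*
2. *If $a$ is exposed at round $t$, then $\Phi_t(a')\le-N_t/16$ for all $a'\in J\setminus\{a\}$.*
3. *If exposures occur at rounds $t_1<\dots<t_k$, and the slack equals $e^{(i)}$ on $(t_{i-1},t_i]$ with $t_0=0$, then $N_{t_k}\ge R\prod_{i\le k}(16e^{(i)})^{-1}$.*

*Proof.* Reluctance follows from $\theta_t(a)\ge\tau^\star_a$.

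At a refusal, $g_t(o)\ge0$. An arm that is not offered has $g_t(a)=-\tau^\star_a$, and an offered arm $a\ne o$ has $g_t(a)<\theta_t(a)-\tau^\star_a$. Hence $\bar\rho_t\le\Phi_t$ on $J$, and $\bar\rho(a)$ cannot increase while $a$ is undisputed. If $a\in J_t$, then $\Phi_{t-1}(a)<R/2$, so $\Phi_t(a)\le R$. This proves item 1.

For distinct $a,a'\in J$, each refusal lowers $\Phi(a)+\Phi(a')$ by at least $1/16$. This proves item 2. In particular, two arms are never exposed together.

Finally, $N_{t_1}\ge R/(2e^{(1)})$. For $i\ge2$, the entry of the $i$-th exposed arm is at most $-N_{t_{i-1}}/16$ at round $t_{i-1}$. It must become positive in steps of $e^{(i)}$, so $N_{t_i}\ge N_{t_{i-1}}/(16e^{(i)})$. ∎

### B.3 Lower bound for finitely many arms

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1/32]$ and $\delta\in(0,1]$.

**The environments.** Let $o=0$ and $J=\{1,\dots,K-1\}$. Rewards are deterministic, with $v^{\rm down}(a,b)=\mathbf 1\{a\ne0\}$ and $v^{\rm up}(a)=1-\tau^\star_a$. There are $(K-1)^2$ instances.

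- In instance $(f)$, for $f\in J$, we set $\tau^\star_f=1/2-\varepsilon$. The other arms of $J$ have optimal transfer $1/2$.
- Instance $(f,a)$, for $a\in J\setminus\{f\}$, is the same except that $\tau^\star_a=1/2-2\varepsilon$.

The efficient arm is $f$ in the first case and $a$ in the second. Every other arm loses at least $\varepsilon$ in welfare, and a refusal loses at least $1/2$.

The upstream player first follows the ledger policy with slack $2\varepsilon$. The disputed arms are those of $J$ not yet exposed, and he asks $1/2$ for each of them.

Once all of $J$ is exposed, he enters a *hold-up stage*. He refuses an offer on $a\in J$ exactly when its premium is below $\delta$ and refusing keeps $\bar\rho(a)\le R$. He answers offers on $0$ by playing $0$.

Offers with negative premium are always refused. The whole policy is therefore reluctant and keeps $\bar\rho\le R$. This gives H($R$) and the swap regret bound.

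**The main inequality.** Suppose that
$$(32\varepsilon)^K\delta\le R/T. \tag{4}$$
We claim that every downstream policy satisfies
$$\sum_{\text{instances}}\Big(\frac{\mathfrak R^{\rm sw}}{\varepsilon T}+\frac{\mathfrak R^{\rm down}}{\delta T}\Big)\ge\frac14, \tag{5}$$
and that the second term can be dropped when $\delta=1$.

By averaging over her random seed, it suffices to treat deterministic policies. All terms are nonnegative, so we may assume that $\mathfrak R^{\rm sw}<\varepsilon T/4$ in every instance.

Let $T_0=\lceil T/2\rceil$. Two instances with different efficient arms cannot produce the same play in the first $T_0$ rounds, since their welfare regrets would sum to at least $\varepsilon T/2$.

All instances produce the same play up to and including the first exposure. Comparing instances $(1)$ and $(2)$ shows that this exposure occurs before round $T_0$. Call the exposed arm $f$.

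For $a\in J\setminus\{f\}$, instances $(f)$ and $(f,a)$ produce the same play up to and including the exposure of $a$. So in instance $(f)$, all $K-1$ arms are exposed before round $T_0$. We stay in this instance.

By Lemma 4 and (4), the number of refusals at the last exposure is
$$N\ge R(32\varepsilon)^{-(K-1)}\ge32\varepsilon\delta T .$$
If $\delta=1$, this already contradicts $\mathfrak R^{\rm sw}<\varepsilon T/4$, which proves that case of the claim.

In general, the last exposed arm differs from $f$, because $K\ge3$. By Lemma 4, the hold-up stage starts with $\bar\rho(f)\le-N/16\le-2\varepsilon\delta T$.

A premium below $\delta$ on $f$ is accepted only when $\bar\rho(f)>R-\delta\ge0$. Each refusal raises $\bar\rho(f)$ by less than $\delta$, so this would take at least $2\varepsilon T$ refusals. These would lose at least $\varepsilon T$ in welfare, which we have excluded. Hence every play of $f$ in the hold-up stage carries a premium of at least $\delta$.

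That stage lasts at least $T/2$ rounds, and fewer than $T/4$ rounds have $A_t\ne f$. Thus $\mathfrak R^{\rm down}\ge\delta T/4$, which proves (5).

**Item 1.** Suppose that $(256K^2w)^K<R/T$. Then $\varepsilon=8K^2w<1/32$ and $\delta=1$ satisfy (4). The welfare terms of (5) sum to less than $1/8$, a contradiction.

**Item 2.** Let $w'=\min\{w,d\}$. Since $\mathfrak R^{\rm sw}\le\mathfrak R^{\rm down}$ in our environments, the preceding argument gives $(256K^2w')^K\ge R/T$. If item 2 fails, it follows that $256K^2d<1$. Then $\varepsilon=8K^2w'$ and $\delta=8K^2d$ are admissible and satisfy (4). The sum in (5) is at most $(K-1)^2/(4K^2)<1/4$, a contradiction.

**Item 3.** Take $\varepsilon=1/64$ and $\delta=1$. Run a deterministic policy in the reference environment in which every arm of $J$ has optimal transfer $1/2$. By Lemma 4, $j$ exposures require $R2^j$ refusals. The set $U\subseteq J$ of arms never exposed therefore satisfies
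$$|U|-1\ge K-2-\log_2(T/R)\ge(K-1)/2 .$$
For every $f\in U$, instance $(f)$ produces the reference play. The welfare regrets of these instances sum to at least $\varepsilon T(|U|-1)$. The average over $f\in J$ is thus at least $T/128$. Averaging over her seed extends this to randomized policies. ∎

*Proof of Corollary 1.* The lower bounds are items 1 and 2 of Theorem 1, the latter with the trivial guarantee $w=2$.

For the upper bounds, apply Theorem 2 with $w=10^4(R/T)^{1/K}$ and $d=1$, or with $w=d=10^4(R/T)^{1/(K+1)}$. If this $w$ exceeds $1$, never pay: both regrets are then at most $2T$. ∎

### B.4 The two firms

*Proof of Theorem 3.* Write $\ell(q)=\tau^\star_q+\alpha q$, so that $\Delta_t=\ell(A_t)-\min\ell$.

**Upper bound.** The function $\ell$ is convex and $2$-Lipschitz, and $\tau^\star_q\in[0,1]$. The proofs of Lemmas 1–3 do not use finiteness of $\mathcal A$. Fix $k\ge2$, set $\varepsilon=(2/3)^k$, and work on $\mathcal E$.

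Starting from $[0,1]$, repeat the following step $k$ times. Run the one-arm `Probe` at the two trisection points $x<y$ of the current interval, which gives $\varepsilon$-accurate estimates of $\ell(x)$ and $\ell(y)$. Discard the outer third next to the point with the larger estimate.

If the right third is discarded, then $\ell(y)\ge\ell(x)-2\varepsilon$. By convexity, $\ell\ge\ell(y)-2\varepsilon$ on that third. The other case is symmetric. Each step thus raises the minimum of $\ell$ over the interval by at most $2\varepsilon$.

Any point $\hat q$ of the final interval therefore has $\ell(\hat q)-\min\ell\le(2k+2)\varepsilon$. Probe $\hat q$ and commit to the offer $(\hat q,\hat\tau_{\hat q}+2\varepsilon)$, whose premium lies in $[\varepsilon,3\varepsilon]$. The allowance at that time is at most $\bar L=R(253/\varepsilon)^{2k+1}$.

Choose the largest $k\ge2$ with $\bar L\le\varepsilon^2T$. By Lemma 3, both regrets are at most
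$$(2k+5)\varepsilon T+8\bar L/\varepsilon\le(2k+13)(2/3)^kT.$$
Since $\log(\bar L/(R\varepsilon^2))=\Theta(k^2)$, we have $k=\Theta(\sqrt{\log(T/R)})$, which gives the bound. If no $k\ge2$ qualifies, then $T/R$ is at most an absolute constant, and never paying suffices.

**Lower bound: the costs.** Fix a smooth function $\psi$ supported in $[-1,1]$, with $|\psi|\le1$ and $\psi(x)=x$ on $[-1/2,1/2]$. Fix $\lambda\in(0,1/16]$ with $\lambda\|\psi''\|_\infty\le1/2$, and let $h_j=\lambda^j/4$.

Start from $z_\varnothing=1/4$ and $c_\varnothing(q)=q^2/2$. For a word $\sigma\in\{\pm1\}^j$ and a sign $s$, define
$$I_\sigma=(z_\sigma-h_j,z_\sigma+h_j),\qquad z_{\sigma s}=z_\sigma+sh_{j+1},\qquad c_{\sigma s}(q)=c_\sigma(q)-s\lambda h_j^2\,\psi\Big(\frac{q-z_\sigma}{h_j}\Big).$$

The intervals $I_{\sigma+}$ and $I_{\sigma-}$ are disjoint. They lie in the middle half of $I_\sigma$, where the new perturbation is affine. At any point, at most one perturbation along a word therefore has a nonzero second derivative, so $1/2\le c_\sigma''\le3/2$.

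All perturbations vanish, with their derivatives, outside $(0,1/2)$. Hence $c_\sigma(0)=c_\sigma'(0)=0$ and $c_\sigma'(1)=1$. The profit $q-c_\sigma(q)$ is concave, $1$-Lipschitz and maximal at $o=1$. The optimal transfer is
$$\tau_\sigma(q)=1/2-q+c_\sigma(q),$$
which is at least $\tau_\sigma(1/2)=1/8$ on $J=(0,1/2)$.

By induction, the loss $\ell_\sigma(q)=\tau_\sigma(q)+3q/4$ has derivative $q-z_\sigma$ on $I_\sigma$. Strong convexity gives
$$\ell_\sigma(q)-\min\ell_\sigma\ge(q-z_\sigma)^2/4. \tag{6}$$
If a word $\omega$ extends $\sigma\in\{\pm1\}^j$, then $\tau_\omega=\tau_\sigma$ outside $I_\sigma$, and
$$|\tau_\omega-\tau_\sigma|\le\sum_{i\ge j}\lambda h_i^2\le h_j^2/8. \tag{7}$$

**Lower bound: the policies.** Let $k=\lceil\sqrt{\log(T/R)}\rceil+2$. For each $\omega\in\{\pm1\}^k$, give firm 1 the cost $c_\omega$ and the following ledger policy. After $j<k$ exposures, let $\sigma$ be the prefix of $\omega$ of length $j$.

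- The disputed set is $I_\sigma$ minus the exposed points.
- The asking price on that set is $\tau_\sigma+h_j^2/8$.
- The slack is $h_j^2\le1/16$.

By (7), this is a valid ledger policy. By Lemma 4, $k$ exposures would require
$$R\prod_{j<k}\lambda^{-2j}=R\lambda^{-k(k-1)}>T$$
refusals, so they never occur.

**Lower bound: indistinguishability.** Fix a deterministic downstream policy. Suppose that, for a word $\sigma$ of length $j<k$, all extensions $\omega$ of $\sigma$ produce the same play through the $j$-th exposure, and that the exposed points lie outside $I_\sigma$. This holds for the empty word.

Until the next exposure, all asking prices depend on $\sigma$ alone, so the plays continue to agree. If another exposure occurs, the exposed point misses one of $I_{\sigma+}$ and $I_{\sigma-}$. The corresponding word has the same property, and we continue with it.

The process stops at a word $\sigma$ of length $j<k$ whose extensions all produce the same play for $T$ rounds. Its all-plus and all-minus extensions have minimizers at distance at least $2h_k$. By (6), their welfare regrets sum to at least $Th_k^2/2$.

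The average welfare regret over the $2^k$ environments is therefore at least
$$\frac{T}{32}\Big(\frac{\lambda^2}2\Big)^k\ge cT\exp\big(-C\sqrt{\log(T/R)}\big).$$
Averaging over her seed covers randomized policies. Reluctance gives the same bound for $\mathfrak R^{\rm down}$. ∎

## C Lower Bounds when the Upstream Player Must Learn His Rewards

*Proof of Proposition 1.* Let $n_0=\lceil\sqrt{T\log T/K}\rceil$, so that $Kn_0\le2\sqrt{KT\log T}$.

**The algorithm.** In an initial stage, it accepts every transfer of at least $1$ and discards the resulting sample. It uses the first $Kn_0$ other rounds to pull each arm $n_0$ times in a fixed order. It then takes one of two branches.

- If some instance of the family has upstream means $y$ such that every sample of every arm $a$ equals $y_a$, it starts the policy of that instance.
- Otherwise, it plays the arm maximizing the empirical mean plus $\sqrt{2\log T/n_a}$ plus the offered transfer, where $n_a$ counts the retained samples of $a$.

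**Its regret.** Accepting a transfer of at least $1$ is a best response. The initial stage therefore has regret at most $2Kn_0\le4\sqrt{KT\log T}$.

In the first branch, the further regret is at most $R+2T\|v^{\rm up}-y\|_\infty$. A sample equals $y_a$ with probability at most $1-|v^{\rm up}(a)-y_a|$, and each $y_a$ takes at most three values across the family. So the probability of entering this branch with $\|v^{\rm up}-y\|_\infty>4\log T/n_0$ is at most $3K/T^4$. Outside that event, the further regret is at most $R+8\sqrt{KT\log T}$.

In the second branch, Hoeffding's inequality makes all confidence intervals valid except with probability $2K/T^3$. The regret of each round is then at most $2\sqrt{2\log T/n_{A_t}}$. These terms sum to at most $4\sqrt{2KT\log T}$.

Since $5K/T^3\le1/T$, assumption H($R+R_0$) holds.

**The reduction.** The policy $\Pi'$ runs $\Pi$ but does not transmit its first $Kn_0$ offers below $1$. It answers them internally, using the fixed exploration order and the known downstream rewards. Any transfer of at least $1$ made in the meantime is accepted by the original upstream policy too, and leaves its state unchanged.

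On every instance of the family, $\Pi$ thus sees exactly the play it would see against the algorithm. When $\Pi$ finishes, at most $Kn_0$ real rounds remain, and $\Pi'$ pays nothing in them.

Each of these rounds costs $\Pi'$ at most $2$, and each simulated round contributed at least $-1$ to either regret of $\Pi$. The regrets of $\Pi'$ therefore exceed those of $\Pi$ by at most $3Kn_0\le R_0$. ∎
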